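\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb,parskip,natbib}
\usepackage[a4paper, margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Necessary and Sufficient Conditions for Duality of\\ Integral Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Infinitely wide neural networks form an integral Reproducing Kernel Banach space (RKBS). If the kernel is continuous and vanishes at infinity, this space is known to be the dual of an RKBS of functions of the weights. We determine exactly when this duality holds for an arbitrary bounded Borel kernel. It holds if and only if every function of the weights in that RKBS attains its norm on the unit ball of networks, and every pointwise limit of this ball is Borel measurable. No continuity, compactness or separability of the function spaces is assumed. For kernels that are continuous in the data, or definable in an o-minimal structure, the first condition suffices. As applications, we prove duality for threshold networks with tie-breaking, decide it for Barron spaces with convex Lipschitz activations, and relate it to the existence of saddle points in regularised learning.
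\end{abstract}

\section{Introduction}
A network of infinite width is an integral of neurons $\varphi(\cdot,w)$ against a measure on the weights. These integrals form an RKBS $\F$, normed by total variation. Integrating over the data instead gives a space $\G$ of functions of the weights, with the supremum norm. The main theorem of \citet{spek} states that $\F$ is isometrically the dual of $\G$ when the kernel $\varphi$ is continuous and vanishes at infinity. This is the source of the compactness that is needed for learning problems to have solutions.

Many networks do not meet this hypothesis. Thresholds, quantisation and hard routing make the kernel discontinuous. The Barron kernel of an activation with linear growth does not vanish at infinity. We will see that the duality survives in some of these cases and fails in others.

In this paper, we settle the question for all bounded Borel kernels on Polish spaces. Theorem~\ref{thm:main} shows that $\F\cong\G^*$ if and only if two conditions hold: each $g\in\G$ attains its norm on the unit ball of $\F$, and the pointwise closure of that ball consists of Borel functions. Neither condition can be omitted. For a large class of kernels, which includes every bounded kernel given by finitely many arithmetic operations, exponentials, logarithms and comparisons, this becomes a test on single neurons: duality holds if and only if every pointwise limit of neurons has norm at most one in $\F$.

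The Riesz representation theorem is not available in this generality, so the representing measures have to be constructed. We first match a given functional on countably many observations, by maximising randomly perturbed elements of $\G$. We then pass to all observations at once. This second step is the harder one, since both $\F$ and $\G$ can be non-separable.

\subsection{Research Context}
Integral RKBS were introduced for neural networks by \citet{bartolucci}, and they include the Barron spaces of \citet{e}. After \citet{spek}, the theory was extended to bounded measurable kernels by \citet{heeringa}. They obtain a non-degenerate pairing with reproducing kernel $\varphi$, but do not identify $\F$ with $\G^*$. Vector-valued adjoint pairs are developed by \citet{dummer}, and pairings with Lipschitz functions by \citet{lipschitz}. RKBS with a predual containing the point evaluations are studied by \citet{higuera} and \citet{kruse}. By the Dixmier--Ng theorem \citep{ng}, having such a predual amounts to pointwise compactness of the unit ball. Our task is to derive this compactness from much weaker information.

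The closest result in Banach space theory is due to \citet{petunin}: a closed, separating space of norm-attaining functionals on a \emph{separable} Banach space is an isometric predual. This fails for general non-separable spaces. Related theorems on sets where all norms are attained are due to \citet{rode}, \citet{godefroy} and \citet{fonf}. The last of these covers continuous kernels on $\sigma$-compact weight sets when every $|g|$ attains its maximum on $\Omega$. Theorem~\ref{thm:main} can be read as a Petunin--Plichko theorem for non-separable integral RKBS.

Several ideas in the proofs are borrowed. Smoothing a maximum by a random perturbation is familiar in machine learning \citep{berthet}. We combine it with almost everywhere differentiability on a cube, as in \citet{mankiewicz}, and with the variational principle of \citet{ekeland}. Theorem~\ref{thm:null} is modelled on the dichotomy of \citet{silver} for equivalence relations. Its proof uses the method of \citet{mycielski}, and a topological form of the counting of generic objects by Borel rank that goes back to \citet{stern}; see also \citet{larson}. We have not found Theorems~\ref{thm:null} and~\ref{thm:main} in the literature.

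\subsection{Overview}
Section~\ref{sec:rkbs} defines the two spaces and collects the measure-theoretic tools. Section~\ref{sec:measures} contains the two constructions of measures. In Section~\ref{sec:duality}, we prove the characterisation, simplify it for the usual kernels, and apply it to concrete networks and to empirical risk minimisation (ERM).

\subsection{Notation}
The data set $X$ and the weight set $\Omega$ are non-empty Polish spaces, and $\varphi:X\times\Omega\to\R$ is bounded and Borel. We put $\varphi_x:=\varphi(x,\cdot)$ and $\varphi_w:=\varphi(\cdot,w)$, and call $\varphi_w$ a neuron. For a Polish space $Y$, we write $\M(Y)$ for the finite signed Borel measures with the total variation norm. The probability measures $\mathcal{P}(Y)$ form a Polish space under weak convergence.

Pointwise closures are taken in the product topology of $\R^X$, so pointwise limits are limits of nets. The closed unit ball of $\F$ is $B_\F$. Lebesgue measure on $[0,1]$ is $\lambda$, and $\mathfrak{c}$ is the cardinality of $\R$.

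\section{Integral Reproducing Kernel Banach Spaces}\label{sec:rkbs}
In this section, we set up the pairing between networks and functions of the weights. We also list the classical facts that will replace continuity of the kernel.

\subsection{The Spaces and their Pairing}
For $\mu\in\M(\Omega)$ and $\rho\in\M(X)$, let
\[
(A\mu)(x):=\int_\Omega\varphi(x,w)\,d\mu(w),\qquad (A^*\rho)(w):=\int_X\varphi(x,w)\,d\rho(x).
\]
\begin{definition}
The space $\F$ is the range of $A$, with $\|f\|_\F:=\inf\{\|\mu\| : A\mu=f\}$. The space $\G$ is the closure of the range of $A^*$ in the supremum norm $\|\cdot\|_\infty$.
\end{definition}
Both are Banach spaces of bounded Borel functions with bounded point evaluations. \citet{spek} use the range of $A^*$ itself. That range need not be closed, and taking its closure does not change the dual.

For $f=A\mu$ and $g\in\G$, define $\langle f,g\rangle:=\int g\,d\mu$. If $g=A^*\rho$, this equals $\int f\,d\rho$ by Fubini's theorem. By density, the pairing is therefore independent of the choice of $\mu$. It satisfies
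\[
|\langle f,g\rangle|\le\|f\|_\F\|g\|_\infty,\qquad \langle f,\varphi_x\rangle=f(x),\qquad \langle\varphi_w,g\rangle=g(w).
\]
Hence $\iota f:=\langle f,\cdot\rangle$ defines an injective contraction $\iota:\F\to\G^*$, and $\|g\|_\infty=\sup_{f\in B_\F}\langle f,g\rangle$.

\begin{definition}
We say that \emph{duality holds} if $\iota$ is a surjective isometry. We consider two conditions.
\begin{itemize}
\item[(NA)] For every $g\in\G$ there is an $f\in B_\F$ with $\langle f,g\rangle=\|g\|_\infty$.
\item[(BL)] Every function in the pointwise closure of $B_\F$ is Borel.
\end{itemize}
\end{definition}

We parametrise the unit ball of $\M(\Omega)$ by the Polish space $Z_0:=\mathcal{P}(\Omega\times\{-1,1\})$, through
\[
\mu_z(B):=z(B\times\{1\})-z(B\times\{-1\}).
\]
Every measure of norm at most one has this form. For $\Lambda\in\mathcal{P}(Z_0)$, the mixture $\mu_\Lambda:=\int\mu_z\,d\Lambda(z)$ again has norm at most one.

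\subsection{Measurability and Category}
The following facts are in \citet{kechris}, except for the first part of (T4), which is \citet[Theorem 15.1]{oxtoby}. Here $Y$ and $Y'$ are Polish.
\begin{itemize}
\item[(T1)] If $\Psi$ is bounded and Borel on $Y\times Y'$, then $(y,\pi)\mapsto\int\Psi(y,\cdot)\,d\pi$ is Borel on $Y\times\mathcal{P}(Y')$. A Borel subset of $Y$ carries a Polish topology with the same Borel sets.
\item[(T2)] (Jankov--von Neumann) A Borel set $C\subseteq Y\times Y'$ contains the graph of a map, defined on the projection of $C$ to $Y$, that is measurable for the $\sigma$-algebra generated by the analytic sets. We call such a map a \emph{selector}. Selectors are universally measurable.
\item[(T3)] In any topological space, the sets with the Baire property form a $\sigma$-algebra that is closed under the Suslin operation. Thus a Baire measurable map followed by a selector is Baire measurable. A Baire measurable map from a completely metrisable space to $Y$ has a continuous restriction to a dense $G_\delta$ set.
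\item[(T4)] (Kuratowski--Ulam) For any topological space $Q$, a comeagre subset of $Q\times Y$ has comeagre sections over comeagre many points of $Q$. If $Q$ is Polish, the converse holds for Borel sets.
\end{itemize}
We also use that a non-meagre set with the Baire property is comeagre in some non-empty open set, and that continuous open maps pull comeagre sets back to comeagre sets.

Finally, we need a variant of the theorem of \citet{mycielski}. The space in it need not be separable.

\begin{lemma}\label{lem:myc}
Let $P$ be a non-empty completely metrisable space, and let $C_k\subseteq P^k$ be comeagre for $k\ge1$. Let $\mathcal{H}$ be a family of finite subsets of $P$ that contains all singletons and is closed under taking non-empty subsets. Suppose that each set
\[
O_k:=\{(p_1,\dots,p_k):\{p_1,\dots,p_k\}\in\mathcal{H}\}
\]
is open. Then there is a family $(p_a)_{a\in2^\N}$ in $P$ such that $(p_{a_1},\dots,p_{a_k})\in C_k\cap O_k$ for all distinct $a_1,\dots,a_k$.
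\end{lemma}
\textit{Proof.} Fix a complete metric, and dense open sets $G_{k,n}$, decreasing in $n$, with $\bigcap_nG_{k,n}\subseteq C_k$. We construct non-empty open sets $U_s$, for binary words $s$ of length $n$, with diameter at most $2^{-n}$ and $\overline{U_{s0}},\overline{U_{s1}}\subseteq U_s$. We require that the product of all $U_s$ of level $n$ lies in $O_{2^n}$, and that $U_{s_1}\times\dots\times U_{s_k}\subseteq G_{k,n}$ for distinct words of level $n$ and $k\le n$.

At level $0$, any small open set will do. Given level $n$, pick a point in each $U_s$ and list it twice. The resulting tuple lies in the open set $O_{2^{n+1}}$. Small neighbourhoods of its entries therefore satisfy the first requirement at level $n+1$. Finitely many further shrinkings give the second. Now let $p_a$ be the point of $\bigcap_nU_{a|n}$. \qed

\section{Constructing Representing Measures}\label{sec:measures}
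In this section, we build measures in two stages. The first stage uses (NA) and handles countably many observations. The second stage removes the countability, and is where (BL) will enter.

\subsection{Countably Many Observations}
Let $\Y\neq\{0\}$ be a separable Banach space, and let $S$ be the set of points where its norm is G\^ateaux differentiable. For $s\in S$, the derivative $s^*$ is the unique functional with $\|s^*\|\le1$ and $s^*(s)=\|s\|$.

Fix a dense sequence $(e_n)$ in the unit ball of $\Y$. The one-sided derivative of the norm at $s$ is sublinear and Lipschitz in the direction. Hence $s\in S$ exactly when $t\mapsto\|s+te_n\|$ is differentiable at $0$ for all $n$. In particular, $S$ is Borel, and so is $s\mapsto s^*(y)$ for every $y$.

\begin{lemma}\label{lem:smooth}
For every $\ell\in\Y^*$ and $r>\|\ell\|$, there is a positive Borel measure $m$ on $S$ with $m(S)<r$ and
\[
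\ell(y)=\int_Ss^*(y)\,dm(s)\qquad\text{for all }y\in\Y.
\]
\end{lemma}
\textit{Proof.} Let $u:=\sum_{n\ge1}2^{-n}t_ne_n$, where the $t_n$ are independent and uniform on $[0,1]$. A convex function of one variable is differentiable outside a countable set. So Fubini's theorem gives $y+u\in S$ almost surely, for each fixed $y$. By dominated convergence, the Lipschitz function $p(y):=\mathbb{E}\|y+u\|$ is G\^ateaux differentiable everywhere, with
\[
p'(y)=\mathbb{E}\,(y+u)^*.
\]

Suppose first that $\|\ell\|=1$, and let $0<\varepsilon<1$. Since $p(y)\ge\|y\|-1$, the function $p-\ell$ is bounded below. Ekeland's variational principle gives a $y$ such that
\[
(p-\ell)(y+v)\ge(p-\ell)(y)-\varepsilon\|v\|\qquad\text{for all }v\in\Y.
\]
Thus $\|p'(y)-\ell\|\le\varepsilon$, and $p'(y)$ is represented by the law of $y+u$.

By scaling, any $\ell$ is within $\varepsilon\|\ell\|$ of a functional represented by a measure of mass $\|\ell\|$. Apply this to the successive remainders and add the measures. The sum represents $\ell$ and has mass at most $\|\ell\|/(1-\varepsilon)$, which is less than $r$ for small $\varepsilon$. \qed

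\begin{lemma}\label{lem:countable}
Assume (NA). Let $\Y\subseteq\G$ be a separable closed subspace, and let $\ell\in\G^*$ with $\|\ell\|<1$. Then there is a $\mu\in\M(\Omega)$ with $\|\mu\|\le1$ and $\int g\,d\mu=\ell(g)$ for all $g\in\Y$.
\end{lemma}
\textit{Proof.} We may assume that $\ell|_\Y\ne0$. Lemma~\ref{lem:smooth} represents $\ell|_\Y$ by a measure $m$ of mass $c\in(0,1)$. For $s\in S$, condition (NA) gives an $f\in B_\F$ with $\langle f,s\rangle=\|s\|_\infty$. By uniqueness, $\iota f|_\Y=s^*$. As $\|cf\|_\F<1$, we have $cf=A\mu_z$ for some $z\in Z_0$. So the Borel set
\[
\Big\{(s,z)\in S\times Z_0:\int e_n\,d\mu_z=c\,s^*(e_n)\text{ for all }n\Big\}
\]
projects onto $S$. Let $\Lambda$ be the image of $m/c$ under a selector. Then $\int e_n\,d\mu_\Lambda=\int s^*(e_n)\,dm=\ell(e_n)$ for all $n$, so $\mu=\mu_\Lambda$ works. \qed

\subsection{All Observations at Once}
We now show that a system of Borel equations is solved by a random point as soon as all its countable subsystems are solvable, provided that the system has few pointwise limits.

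\begin{theorem}\label{thm:null}
Let $X$ and $Z$ be Polish, and let $\Phi:X\times Z\to\R$ be bounded and Borel. Suppose that
\begin{itemize}
\item[(a)] the pointwise closure $L$ of $\{\Phi(\cdot,z):z\in Z\}$ has cardinality less than $2^{\mathfrak{c}}$;
\item[(b)] for every countable $X_0\subseteq X$, some $\Phi(\cdot,z)$ vanishes on $X_0$.
\end{itemize}
Then there is a $\Lambda\in\mathcal{P}(Z)$ such that, for every $x\in X$, we have $\Phi(x,z)=0$ for $\Lambda$-almost all $z$.
\end{theorem}

The proof first finds a solution in the sense of category and then converts it into a measure. A \emph{generic point} of a Polish space $Y$ is a Baire measurable map $\xi:Q\to Y$, where $Q$ is non-empty and completely metrisable. We stress that $Q$ may be non-separable. Given a Borel set $R\subseteq X\times Z$ and generic points $\xi:Q\to X$ and $\zeta:P\to Z$, we write $\xi\perp_R\zeta$ if
\[
\{(q,p)\in Q\times P:(\xi(q),\zeta(p))\in R\}
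\]
is meagre. This set always has the Baire property.

\begin{lemma}\label{lem:universal}
For every Borel set $R\subseteq X\times Z$, there is a generic point $\xi_0$ of $X$ with the following property. If $\xi_0\perp_R\zeta$, then $\xi\perp_R\zeta$ for all generic points $\xi$ of $X$.
\end{lemma}
\textit{Proof.} We assign to each $\xi$ a type $\tau_R(\xi)$, belonging to a set $\mathcal{T}_R$ that does not depend on $\xi$, such that the relation $\xi\perp_R\zeta$ depends on $\xi$ only through its type. The definition is by recursion along a fixed construction of $R$ from Borel rectangles by countable unions and complements.

If $R=B\times B'$, then $\xi\perp_R\zeta$ exactly when $\xi^{-1}(B)$ or $\zeta^{-1}(B')$ is meagre. We let $\tau_R(\xi)\in\{0,1\}$ record whether $\xi^{-1}(B)$ is meagre.

If $R=\bigcup_nR_n$, then $\xi\perp_R\zeta$ exactly when $\xi\perp_{R_n}\zeta$ for all $n$. We put $\tau_R(\xi):=(\tau_{R_n}(\xi))_n\in\prod_n\mathcal{T}_{R_n}$.

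If $R$ is the complement of $R'$, then $\xi\perp_R\zeta$ exactly when $\xi|_U\perp_{R'}\zeta|_V$ fails for all non-empty open $U\subseteq Q$ and $V\subseteq P$. Indeed, a set with the Baire property in $Q\times P$ is comeagre if and only if it is non-meagre in every non-empty open box. We put
\[
\tau_R(\xi):=\{\tau_{R'}(\xi|_U):U\subseteq Q\text{ non-empty and open}\},
\]
which is an element of the power set of $\mathcal{T}_{R'}$.

Now choose one generic point of each type that occurs. Let $\xi_0$ be their union, defined on the topological sum of their domains. This sum is completely metrisable, and $\xi_0$ is Baire measurable. If $\xi_0\perp_R\zeta$, the same holds for each summand, and hence for every $\xi$. \qed

\textit{Proof of Theorem~\ref{thm:null}.} Call a family $(x_a)_{a\in2^\N}$ in $X$ \emph{shattered} if there is an $\varepsilon>0$ with the following property: for all disjoint finite $I,I'\subseteq2^\N$, some $z\in Z$ satisfies
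\[
|\Phi(x_a,z)|>\varepsilon\quad(a\in I),\qquad \Phi(x_a,z)=0\quad(a\in I').
\]
In that case, by compactness of $L$, every subset of $2^\N$ equals $\{a:h(x_a)\neq0\}$ for some $h\in L$. So by (a) there is no shattered family. Let $R:=\{\Phi\ne0\}$, and write $\perp$ for $\perp_R$.

\medskip
\emph{Step 1. There is a generic point $\zeta$ of $Z$ with $\xi\perp\zeta$ for all $\xi$.}

Let $\xi_0:Q\to X$ be as in Lemma~\ref{lem:universal}. By (b) and (T2), there is a selector $\theta:X^\N\to Z$ with $\Phi(x_n,\theta(x_1,x_2,\dots))=0$ for all $n$. Define a generic point on $Q^\N$ by
\[
\zeta(r_1,r_2,\dots):=\theta(\xi_0(r_1),\xi_0(r_2),\dots).
\]
It suffices to show that $\xi_0\perp\zeta$. If not, there are an $\varepsilon>0$ and non-empty open sets $U\subseteq Q$ and $W=V_1\times\dots\times V_m\times Q\times Q\times\cdots$ such that
\begin{equation}\label{eq:large}
|\Phi(\xi_0(q),\zeta(\mathbf{r}))|>\varepsilon
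\end{equation}
for comeagre many $(q,\mathbf{r})\in U\times W$.

Let $\mathbf{r}[q_1,\dots,q_k]\in W$ be the sequence $\mathbf{r}$ with $q_1,\dots,q_k$ inserted after its $m$-th entry. For $k\ge0$, the map
\[
(U\times W)^{k+2}\to U\times W,\qquad (q_i,\mathbf{r}_i)_{i=0}^{k+1}\mapsto(q_0,\mathbf{r}_{k+1}[q_1,\dots,q_k])
\]
is continuous and open. So the set $C_{k+2}$ of tuples whose image satisfies \eqref{eq:large} is comeagre. Apply Lemma~\ref{lem:myc} to $U\times W$, with $C_1=U\times W$ and with all finite sets in $\mathcal{H}$. We obtain points $(q_a,\mathbf{r}_a)$, and we put $x_a:=\xi_0(q_a)$.

Given disjoint finite sets $I$ and $I'=\{a_1,\dots,a_k\}$, choose $b\notin I\cup I'$ and let $z:=\zeta(\mathbf{r}_b[q_{a_1},\dots,q_{a_k}])$. Then $\Phi(x_a,z)=0$ for $a\in I'$, by the choice of $\theta$. Also $|\Phi(x_a,z)|>\varepsilon$ for $a\in I$, by the choice of $C_{k+2}$. Thus $(x_a)$ is shattered, which is a contradiction.

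\medskip
\emph{Step 2. Passing to random variables.}

Restricting $\zeta$ to a dense $G_\delta$ set preserves the conclusion of Step 1. So we may assume that $\zeta:P\to Z$ is continuous, where $P$ has a complete metric $d\le1$.

Suppose that the theorem fails. By (T1) and (T2), there is a selector $\chi:\mathcal{P}(Z)\to X$ with
\begin{equation}\label{eq:witness}
\int_Z|\Phi(\chi(\Lambda),z)|\,d\Lambda(z)>0\qquad\text{for all }\Lambda\in\mathcal{P}(Z).
\end{equation}
Let $\Pi$ be the space of maps $\pi:[0,1]\to P$ that are almost everywhere limits of finitely valued Borel maps, modulo null sets. It is complete under the metric $\int d(\pi(t),\pi'(t))\,dt$, and the finitely valued maps are dense in it. The law $\Lambda_\pi$ of $\zeta\circ\pi$ depends continuously on $\pi$. Hence $\xi(\pi):=\chi(\Lambda_\pi)$ is a generic point of $X$. By Step 1, there are dense open sets $G_n\subseteq\Pi\times P$ such that $\Phi(\xi(\pi),\zeta(p))=0$ for $(\pi,p)\in\bigcap_nG_n$.

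For $n,j\ge1$, consider the set of pairs $(\pi,\pi')\in\Pi^2$ with
\[
\lambda\{t:(\pi,\pi'(t))\in G_n\}>1-1/j.
\]
It is open by Fatou's lemma. It is dense, because we may take $\pi'$ finitely valued, and for each $k$ the set $\{(\pi,p_1,\dots,p_k):(\pi,p_i)\in G_n\text{ for all }i\}$ is dense in $\Pi\times P^k$. Intersecting over $n$ and $j$, we find that
\[
C:=\{(\pi,\pi')\in\Pi^2:\Phi(\xi(\pi),\zeta(\pi'(t)))=0\text{ for almost all }t\}
\]
is comeagre.

\medskip
\emph{Step 3. Exchanging two random variables.}

Let $\mathfrak{A}$ be the Polish space of Borel subsets of $[0,1]$ modulo null sets, with the metric $\lambda(E\triangle E')$. For $(\pi,\pi')\in\Pi^2$ and $E\in\mathfrak{A}$, let $\pi_E$ equal $\pi$ on $E$ and $\pi'$ outside $E$. The map
\[
(\pi,\pi',E)\mapsto(\pi_E,\pi_{E^c},E)
\]
is a continuous involution of $\Pi^2\times\mathfrak{A}$, and hence a homeomorphism. By (T4), we can fix $(\pi,\pi')$ such that $(\pi_E,\pi_{E^c})\in C$ for comeagre many $E$.

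Put $x_E:=\chi(\Lambda_{\pi_E})$. By \eqref{eq:witness}, for each $E$ at least one of the functions $\Phi(x_E,\zeta\circ\pi(\cdot))$ and $\Phi(x_E,\zeta\circ\pi'(\cdot))$ is non-zero on a set of positive measure. Interchanging $\pi$ with $\pi'$ and $E$ with $E^c$ leaves $\pi_E$ unchanged. So we may assume that the first alternative holds for a non-meagre set of $E$. Let $z_t$ be a Borel version of $\zeta(\pi(t))$. For some $\varepsilon>0$, the set
\[
T(E):=\{t:|\Phi(x_E,z_t)|>\varepsilon\}
\]
then has positive measure for a non-meagre set of $E$. On the other hand, $\pi_{E^c}=\pi$ outside $E$. So for comeagre many $E$,
\begin{equation}\label{eq:zero}
\Phi(x_E,z_t)=0\qquad\text{for almost all }t\notin E.
\end{equation}

The map $E\mapsto x_E$ is Baire measurable, as it is a continuous map followed by a selector. The map $x\mapsto\{t:|\Phi(x,z_t)|>\varepsilon\}$ from $X$ to $\mathfrak{A}$ is Borel, as its distance to any fixed element of $\mathfrak{A}$ is Borel by Fubini's theorem. So $T:\mathfrak{A}\to\mathfrak{A}$ is Baire measurable. By (T3), there is a dense $G_\delta$ subset $P'$ of a non-empty open subset of $\mathfrak{A}$ such that $T|_{P'}$ is continuous, and every $E\in P'$ satisfies \eqref{eq:zero} and $\lambda(T(E))>0$.

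Let $\mathcal{H}$ consist of the non-empty finite sets $H\subseteq P'$ with $\lambda(\bigcap_{E\in H}T(E))>0$. By continuity of $T$, it satisfies the assumptions of Lemma~\ref{lem:myc}. Let $C_k$ be the Borel set of tuples $(E_1,\dots,E_k)\in(P')^k$ such that, for all $1\le j<k$,
\[
\lambda\Big(\bigcap_{i\le j}T(E_i)\Big)>0\quad\Longrightarrow\quad\lambda\Big(\bigcap_{i\le j}T(E_i)\setminus\bigcup_{i>j}E_i\Big)>0.
\]
The tuples of sets that almost cover a fixed set of positive measure form a closed subset of $\mathfrak{A}^{k-j}$. It is nowhere dense, since we can remove the same small piece of the fixed set from every entry. Hence $C_k$ is comeagre by (T4).

Lemma~\ref{lem:myc} now gives a family $(E_a)$ in $P'$ such that
\[
\bigcap_{a\in I}T(E_a)\setminus\bigcup_{a\in I'}E_a
\]
has positive measure for all disjoint finite $I\ne\emptyset$ and $I'$. For almost every $t$ in this set, we have $|\Phi(x_{E_a},z_t)|>\varepsilon$ for $a\in I$. We also have $\Phi(x_{E_a},z_t)=0$ for $a\in I'$, by \eqref{eq:zero}. The case $I=\emptyset$ follows by enlarging $I$. So $(x_{E_a})$ is shattered, and this contradiction completes the proof. \qed

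\section{Duality for Measurable Kernels}\label{sec:duality}
In this section, we combine the two constructions into the characterisation of duality. We then derive forms of it that can be checked on the kernel.

\subsection{Characterisation of Duality}
\begin{theorem}\label{thm:main}
Let $X$ and $\Omega$ be Polish, and let $\varphi:X\times\Omega\to\R$ be bounded and Borel. Then $\iota:\F\to\G^*$ is a surjective isometry if and only if (NA) and (BL) hold.
\end{theorem}
\textit{Proof.} Suppose that duality holds. Then (NA) follows from the Hahn--Banach theorem. By the Banach--Alaoglu theorem, $B_\F$ is pointwise compact, which gives (BL).

Conversely, assume (NA) and (BL). Let $\ell\in\G^*$ with $\|\ell\|<1$, and put $h(x):=\ell(\varphi_x)$. Let $K$ be the pointwise closure of $B_\F$. By Lemma~\ref{lem:countable}, $h$ agrees on each finite set with an element of $B_\F$. So $h\in K$, and $h$ is Borel by (BL). Moreover, $K$ has cardinality at most $\mathfrak{c}$, since there are only $\mathfrak{c}$ Borel functions on $X$.

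Fix $g\in\G$ and define
\[
Z:=\Big\{z\in Z_0:\int g\,d\mu_z=\ell(g)\Big\},\qquad \Phi(x,z):=(A\mu_z)(x)-h(x).
\]
By (T1), we may regard $Z$ as a Polish space, and $\Phi$ is bounded and Borel. The functions $\Phi(\cdot,z)$ lie in the compact set $K-h$, so assumption (a) of Theorem~\ref{thm:null} holds. Assumption (b) is Lemma~\ref{lem:countable}, applied to the closed span of $g$ and $\{\varphi_x:x\in X_0\}$.

Let $\Lambda$ be the measure given by Theorem~\ref{thm:null}. Integrating over $Z$ gives
\[
A\mu_\Lambda=h,\qquad \int g\,d\mu_\Lambda=\ell(g).
\]
Thus $h\in B_\F$ and $\langle h,g\rangle=\ell(g)$. The function $h$ does not depend on $g$, so $\iota h=\ell$.

We have shown that $\iota(B_\F)$ contains the open unit ball of $\G^*$. Since $\iota$ is an injective contraction, it is a surjective isometry. \qed

When duality holds, a functional that vanishes on all $\varphi_x$ is $\iota0$. So $\G$ is then the closed span of the point evaluations, and each member of the adjoint pair $\F,\G$ norms the other.

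\begin{remark}
Condition (BL) cannot be dropped. Let $X=[0,1]$ and $\Omega=X^\N\times\{-1,1\}^\N$. For $w=((x_n),(s_n))$, let $\varphi(x,w)=s_n$ for the least $n$ with $x_n=x$, and let $\varphi(x,w)=0$ if there is no such $n$. Then $A^*\rho$ depends only on the atoms of $\rho$, and $\G\cong\ell^1(X)$. Every $g\in\G$ attains its norm at a neuron, so (NA) holds. However, $A\mu$ vanishes outside the countably many atoms of the $x_n$-marginals of $|\mu|$, whereas $\G^*\cong\ell^\infty(X)$. This is the standard example of countably supported bounded functions, written as an integral RKBS.
\end{remark}

\subsection{Conditions on the Kernel}
For the kernels met in practice, (BL) does not have to be checked.

\begin{corollary}\label{cor:continuous}
Suppose that $\G$ is separable, or that every neuron is continuous on $X$. Then duality holds if and only if (NA) holds.
\end{corollary}
\textit{Proof.} Assume (NA). If $\G$ is separable, apply Lemma~\ref{lem:countable} with $\Y=\G$. If the neurons are continuous, then so are all elements of $\F$, by dominated convergence. By the Banach--Alaoglu theorem, any $h$ in the pointwise closure of $B_\F$ has the form $h(x)=\ell(\varphi_x)$ with $\|\ell\|\le1$. By Lemma~\ref{lem:countable}, applied to $\ell/2$, the function $h$ agrees on each countable set with an element of $\F$. Hence $h$ is sequentially continuous, and (BL) holds. \qed

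To treat discontinuous neurons, we use two theorems of \citet[Theorems 3F and 5E]{bft}. Let $N$ be a uniformly bounded, pointwise compact set of functions of the first Baire class on a Polish space. Then every point in the closure of a subset of $N$ is the limit of a sequence from that subset. Furthermore, the pointwise closed convex hull of $N$ consists of functions of the first Baire class.

\begin{corollary}\label{cor:neurons}
Let $\mathcal{D}$ be the pointwise closure of $\{\varphi_w:w\in\Omega\}$, and suppose that all its elements are of the first Baire class. Then (BL) holds, and duality holds if and only if $\mathcal{D}\subseteq B_\F$.

The assumption on $\mathcal{D}$ is satisfied whenever $X$ and $\Omega$ are closed subsets of Euclidean spaces and $\varphi$ is definable in an o-minimal expansion of the real field.
\end{corollary}
\textit{Proof.} The ball $B_\F$ lies in the pointwise closed convex hull of $\mathcal{D}\cup-\mathcal{D}$, which gives (BL). If duality holds, then $B_\F$ is pointwise closed and so contains $\mathcal{D}$.

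Conversely, let $\mathcal{D}\subseteq B_\F$. For $g=A^*\rho$, the map $f\mapsto\langle f,g\rangle=\int f\,d\rho$ is sequentially continuous on $\mathcal{D}$ by dominated convergence. It is therefore continuous on $\mathcal{D}$. By uniform approximation, the same is true for all $g\in\G$. So $|\langle\cdot,g\rangle|$ attains its maximum on the compact set $\mathcal{D}$, and this maximum is $\|g\|_\infty$. Thus (NA) holds, and Theorem~\ref{thm:main} applies.

For the last assertion, write $h\in\mathcal{D}$ as the limit of $\varphi_w$ along an ultrafilter $\mathcal{U}$ on $\Omega$. \citet{marker} proved that all types over an o-minimal expansion of the real field are definable. So the set
\[
\{(x,t)\in X\times\R:\{w:\varphi(x,w)<t\}\in\mathcal{U}\}
\]
is definable. The value $h(x)$ is the infimum of its section over $x$, so $h$ is definable too. By cell decomposition, definable sets are $F_\sigma$. Hence $h$ pulls open sets back to $F_\sigma$ sets, and is of the first Baire class. \qed

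The real exponential field is o-minimal \citep{wilkie}, so this covers the kernels described in the introduction. It also contains the theorem of \citet{spek}, because $\mathcal{D}\subseteq\{\varphi_w:w\in\Omega\}\cup\{0\}$ for $\varphi\in C_0(X\times\Omega)$.

In their setting, the proof gives more than duality. Call $w\in\Omega$ \emph{exposed} if there is a $g\in\G\setminus\{0\}$ such that $|g|$ is maximal at $w$, and every other maximiser $w'$ has $\varphi_{w'}=\pm\varphi_w$.

\begin{corollary}
Suppose that $\G$ is separable and that $|g|$ attains its maximum on $\Omega$ for every $g\in\G$, as is the case for $\varphi\in C_0(X\times\Omega)$. Then $\|f\|_\F$ is the infimum of $\|\mu\|$ over the measures with $A\mu=f$ that are concentrated on exposed weights.
\end{corollary}
\textit{Proof.} Let $f\neq0$ and $r>\|f\|_\F$. Represent $\iota f$ by a measure $m$ with $m(S)<r$, using Lemma~\ref{lem:smooth} with $\Y=\G$. The map $(s,w)\mapsto s(w)$ is Borel, so there is a selector $s\mapsto w_s$ on $S$ with $|s(w_s)|=\|s\|_\infty$. By uniqueness of $s^*$, the weight $w_s$ is exposed and $s^*=\operatorname{sgn}(s(w_s))\,\iota\varphi_{w_s}$. Restrict to a Borel set of full measure on which the selector is Borel. The image $\mu$ of $\operatorname{sgn}(s(w_s))\,dm(s)$ under $s\mapsto w_s$ is then concentrated on an analytic set of exposed weights. It satisfies $A\mu=f$ and $\|\mu\|<r$. \qed

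\subsection{Threshold Networks and Barron Spaces}
Our first application is a discontinuous kernel. A threshold neuron with tie-breaking consults further affine functions when the first one vanishes.

\begin{theorem}
Let $X\subseteq\R^d$ be closed and let $\Omega=\R^{(d+1)\times(d+1)}$. Let $\varphi(x,W)$ be the sign of the first non-zero entry of $W\binom{x}{1}$, and $0$ if there is none. Then duality holds.
\end{theorem}
\textit{Proof.} The kernel is semialgebraic. By Corollary~\ref{cor:neurons}, it suffices to show that the neurons form a pointwise compact set. Let $s_W(y)$ be the sign of the first non-zero entry of $Wy$, for $y\in\R^{d+1}$. A pointwise limit $s$ of such functions is odd and takes values in $\{-1,0,1\}$, and $\{s\ge0\}$ is a convex cone.

If this cone is the whole space, then $s=0$. Otherwise it lies in a half-space $\{u\ge0\}$, with $u\ne0$ linear, and $s=\operatorname{sgn}u$ outside $\ker u$. We take $u$ as the first row of a matrix and repeat the argument on $\ker u$. After at most $d+1$ steps we obtain $s=s_W$. So the family $\{s_W\}$ is compact, and so is its restriction to $X\times\{1\}$. \qed

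For uncountable $X$, both $\F$ and $\G$ are non-separable here, since distinct neurons, and distinct $\varphi_x$, are at distance at least one. The tie-breaking matters. For the plain kernel $\operatorname{sgn}(v^Tx+b)$ on $X=\R^d$, every $f\in\F$ satisfies $f(te_1)+f(-te_1)\to2f(0)$ as $t\downarrow0$, by dominated convergence. The pointwise limit of $\operatorname{sgn}(x_1+1/n)$ does not, so duality fails for that kernel.

Next, we consider the kernel that \citet{spek} associate with the Barron space.

\begin{theorem}\label{thm:barron}
Let $X\subseteq\R^d$ be a compact neighbourhood of $0$, let $\Omega=\R^{d+1}$, and let $\sigma$ be convex, Lipschitz and not affine. For $w=(v,b)$, put $\varphi(x,w)=\sigma(v^Tx+b)/(1+\|w\|_1)$. Then duality holds if and only if $\sigma$ consists of exactly two affine pieces.
\end{theorem}
\textit{Proof.} Let $s_-<s_+$ be the slopes of $\sigma$ at $\mp\infty$, and let $\sigma_\infty(y):=\max(s_-y,s_+y)$. For $u=(v,b)$ with $\|u\|_1=1$, put $\psi_u(x):=\sigma_\infty(v^Tx+b)$. As $\|w\|_1\to\infty$, we have $\varphi_w-\psi_{w/\|w\|_1}\to0$ uniformly on $X$. So $\mathcal{D}$ consists of the neurons and the functions $\psi_u$. By Corollary~\ref{cor:neurons}, duality holds if and only if every $\psi_u$ lies in $B_\F$.

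Suppose that $\sigma(y)=c+\sigma_\infty(y-y_0)$. The constants belong to $\F$, as we see by taking $v=0$. For $t>0$, we have $t\psi_u(x)=\sigma(tv^Tx+tb+y_0)-c$. Hence
\[
\|\psi_u\|_\F\le t^{-1}(1+t+|y_0|+\|c\|_\F),
\]
and letting $t\to\infty$ gives $\psi_u\in B_\F$.

Conversely, let $\kappa$ be the largest jump of $\sigma'$, with $\kappa=0$ if there is none. Define
\[
\Delta f:=\lim_{t\downarrow0}t^{-1}\big(f(te_1)+f(-te_1)-2f(0)\big).
\]
For neurons, the difference quotients are uniformly bounded and $|\Delta\varphi_w|\le\kappa$. By dominated convergence, $|\Delta f|\le\kappa\|f\|_\F$ for all $f\in\F$. For $u=(e_1,0)$, we have $\Delta\psi_u=s_+-s_-$. So duality forces $s_+-s_-\le\kappa$, which means that the whole increase of $\sigma'$ occurs in a single jump. \qed

In particular, duality holds for ReLU and leaky ReLU and fails for softplus. The softplus kernel satisfies (BL), so (NA) cannot be dropped from Theorem~\ref{thm:main}.

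\subsection{Saddle Points for ERM}
Let $H$ be a Hilbert space, let $M:H\to\G$ be a bounded operator, and let $y\in H$. We consider the problem
\begin{equation}\label{eq:erm}
\inf_{f\in\F}\ \tfrac12\|M^*\iota f-y\|_H^2+\|f\|_\F
\end{equation}
and its Lagrangian
\[
\mathcal{L}(f,u):=\langle u,y\rangle_H-\tfrac12\|u\|_H^2-\langle f,Mu\rangle+\|f\|_\F.
\]
For a data distribution $\nu\in\mathcal{P}(X)$, the choice $H=L^2(\nu)$ and $Mu=A^*(u\nu)$ gives $M^*\iota f=f$. This is the ERM problem with infinite data of \citet{spek}.

\begin{theorem}
Suppose that (BL) holds, or that $\varphi$ is as in Corollary~\ref{cor:continuous}. Then the following are equivalent.
\begin{itemize}
\item[(i)] Duality holds.
\item[(ii)] For all $H$, $M$ and $y$, the Lagrangian $\mathcal{L}$ has a saddle point.
\item[(iii)] Every problem \eqref{eq:erm} with $H=\R$ has a minimiser.
\end{itemize}
\end{theorem}
\textit{Proof.} The data term is continuous on $H$. By Fenchel's duality theorem, the value of \eqref{eq:erm} therefore equals
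\[
\max\{\langle u,y\rangle_H-\tfrac12\|u\|_H^2:\|Mu\|_\infty\le1\},
\]
and this maximum is attained. So $\mathcal{L}$ has a saddle point exactly when \eqref{eq:erm} has a minimiser. Under (i), the objective is coercive and weak* lower semicontinuous on $\G^*$, so (ii) follows. Clearly, (ii) implies (iii).

Assume (iii), and let $g\in\G$ with $\|g\|_\infty=1$. Take $Mu=ug$ and $y=2$. For $f\in\F$ and $t:=\langle f,g\rangle$, the objective is at least $\frac12(t-2)^2+|t|\ge\frac32$. Equality holds throughout only if $t=\|f\|_\F=1$. Since $\sup_{f\in B_\F}\langle f,g\rangle=1$, the infimum is $\frac32$. So a minimiser attains the norm of $g$. This proves (NA), and (i) follows from Theorem~\ref{thm:main} or Corollary~\ref{cor:continuous}. \qed

\section{Conclusion and Discussion}
We have characterised the bounded Borel kernels for which the space of infinitely wide networks is the dual of its adjoint RKBS. Continuity and decay of the kernel are not essential. There are exactly two obstructions: a norm that is not attained, and a pointwise limit that is not measurable. The second never occurs for definable architectures. For these, duality is decided by the limits of single neurons, and it is equivalent to the solvability of all regularised least-squares problems with one linear observation.

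Our results concern the isometric identification through the canonical pairing. We have not characterised the kernels for which $\iota$ is only an isomorphism. We also do not know whether (BL) always follows from measurability of the limits of single neurons; Corollary~\ref{cor:neurons} shows this when those limits are of the first Baire class. Finally, Lemma~\ref{lem:smooth} produces weights by maximising randomly perturbed elements of $\G$, which suggests a sampling method, whereas the proof of Theorem~\ref{thm:null} is not constructive.

\end{document}
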